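\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{{\rm i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\MI}{\mathsf I}

\title{Distributed Median Matrix Completion:\\ a Plateau between Embarrassment and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication is needed to improve the embarrassingly parallel estimator of a low-rank median matrix. An $n\times n$ matrix of rank $r$ is observed at $N=n^{1+o(1)}$ entries and divided among an $L\times L$ grid of machines, which may exchange $\alpha N$ bits in $T$ rounds. Relative to the centralized rate $rn/N$, we show that the minimax risk over all protocols is of order $L$ without communication, $\min\{L,\alpha^{-1}\}$ after one round and $\min\{L,\alpha^{-1/2}\}$ after two. It then stays at this level for a number of rounds that diverges with $n$, although $O(\log n)$ rounds bring it down to a constant. The plateau is caused by the missing entries: for a fully observed matrix, the power method makes progress in every round. The upper bounds need no moment of the noise. The lower bound allows arbitrary interactive messages whose total length is a fixed fraction of the sample size.
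\end{abstract}

\section{Introduction}

Matrix completion (MC) is the problem of estimating a low-rank matrix $A_\star\in\R^{n\times n}$ from the observations
\begin{equation}\label{eq:model}
Y_{ij}=A_{\star,ij}+\epsilon_{ij},\qquad (i,j)\in\Omega,
\end{equation}
where $\Omega$ is a random set of about $N\ll n^2$ positions. For bounded matrices of rank $r$, the benchmark for the mean squared error is $rn/N$ \citep{KLT}. If the noise is heavy-tailed, its mean may not exist. One then centers the noise at its median, and $A_\star$ is called the median matrix.

For large problems, \citet{LMW} cut the matrix into $L\times L$ blocks and complete each block on a separate machine. Their error bound for this embarrassingly parallel estimator is larger than the centralized one by a factor of order $L$. They attribute the loss to the absence of communication, and address it by least squares refinements based on pseudo data. Each refinement, however, is a fit to all $N$ observations, and its communication is not counted. This leaves the basic question open. If the machines can exchange only a fraction of what they hold, in a few rounds, how much of the loss can be recovered?

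\subsection{Related Work}

Centralized median MC was analyzed by \citet{EvdG} and \citet{ACL}, and divide-and-conquer MC by \citet{MTJ}. A few rounds of short messages are known to give the centralized rate in quantile regression \citep{CLMY}, and in principal component analysis when each machine can see the signal on its own \citep{FWWZ}. The usual minimax formulation of MC has no such assumption on signal strength.

Lower bounds for distributed estimation with general messages include those of \citet{ZDJW}, \citet{BGMNW} and \citet{DH}. A bound that holds for any number of rounds cannot exceed the cost of the power method, which here is $nr$ up to logarithmic factors. Bounds that are sensitive to rounds are known for fully observed matrices and restricted queries. \citet{SER} treat matrix-vector products. \citet{KW} show that $k$ linear measurements per round require $\Omega(\log(n^2/k)/\log\log n)$ rounds.

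The last bound is void when $k$ is a fixed fraction of the data, and for good reason. Suppose that all entries are observed with Gaussian noise and that $\alpha n^2$ real numbers may be exchanged. The block power method \citep{HMT} comes within a factor of order $(LT/\alpha)^{1/(T-1)}$ of the centralized error in an even number $T$ of rounds. Hence a number of rounds that does not depend on $n$ is enough.

\subsection{Our Goal and Contributions}

Our goal is the minimax risk $R(T,\alpha)$ over all protocols with $T$ rounds and $\alpha N$ bits, for sparsely observed matrices. We prove
\begin{equation}\label{eq:main}
R(T,\alpha)\asymp\frac{rn}{N}\times
\begin{cases}
L, & T=0,\\
\min\{L,\alpha^{-1}\}, & T=1,\\
\min\{L,\alpha^{-1/2}\}, & 2\le T\le T_n,\\
1, & T\ge 3\log n,
\end{cases}
\end{equation}
with constants that do not depend on $L,\alpha,T,r,n$ or $N$. For fixed $L$ and $\alpha$, the length $T_n$ of the plateau tends to infinity. It is of order $\log\log n$ when $N/n$ is polylogarithmic, and of order $\sqrt{\log n}$ when $N/n=e^{\sqrt{\log n}}$.

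The main result is the lower bound in the third line. The second round gains a square root, and no fixed number of further rounds gains more than a constant factor. In particular, if $\alpha\le L^{-2}$, blockwise estimation is minimax rate optimal among all protocols with a bounded number of rounds. Such a budget is still far larger than the number of parameters. To our knowledge, \eqref{eq:main} is the first minimax characterization for MC under a communication constraint.

Several ingredients have precedents. Tracking an overlap that grows geometrically is the strategy of \citet{SER} and \citet{KW}. Our splitting of messages is modeled on the density-restoring partitions of \citet{GPW}. The Bethe Hessian and its relation to non-backtracking paths are from \citet{WF} and \citet{SKZ}. The upper bounds use characteristic functions, as \citet{Bahmani} does for robust means. They also use the fact that the short side of a rectangular matrix is the easier one to estimate \citep{CZ}.

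\section{Model and Algorithms}

\subsection{Protocols and Minimax Risk}

Let $\mathcal A(r)$ be the set of $n\times n$ matrices of rank at most $r$ with entries in $[-1,1]$. Each position belongs to $\Omega$ independently with probability $p$. Write $N=pn^2$, $d=pn$ and $m=n/L$. For convenience, $L$ is a power of two dividing $n$. Machine $a\in\{1,\dots,L^2\}$ holds the observations $Y_a$ on the part $\Omega_a$ of $\Omega$ in the $a$-th $m\times m$ block.

All machines know $\Omega$ and the parameters, and they share randomness. Making $\Omega$ public strengthens the lower bounds, and it means that the upper bounds do not pay for indices. In each round, every machine writes a bit string on a public board. The length of the string is determined by public information, and its content is any function of that information and the machine's data. At most $\alpha N$ bits are written in total, where $0<\alpha\le1$. After $T$ rounds, each machine outputs its block of $\wh A$, using the board and its own data. Define
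\[
R(T,\alpha)=\inf_{\text{protocols}}\ \sup\ n^{-2}\,\E\|\wh A-A_\star\|_F^2,
\]
where the supremum is over $A_\star\in\mathcal A(r)$ and the noise laws in Condition (C2) below.

\subsection{Pseudo Data and Initial Estimator}

For each observation, draw a two-bit pseudo datum $\wt Y_{ij}\in\{\pm1\pm\ii\}$ with conditional mean $\exp(\ii Y_{ij}/8)$. Its expectation is an entry of $H_\star=\E(e^{\ii\epsilon/8})\exp(\ii A_\star/8)$, where the exponential acts entrywise. The unknown noise law thus enters through a single number. Under Condition (C2), $H_\star$ belongs to
\[
\cH=\{z\exp(\ii A/8):\ |z-1|\le1/3,\ A\in\mathcal A(r)\}.
\]
Publicly and independently, give each observed position the label $1,2,3$ or $4$ with probability $\alpha/32$, $1/4$, $\alpha/32$ or $1/d$, and otherwise no label. Let $p_j$ be $p$ times the probability of label $j$. Let $Z_j$ equal $\wt Y/p_j$ at the positions labeled $j$ and zero elsewhere. The initial estimator $H_0$ is an element of $\cH$ closest to $Z_1$ in spectral norm.

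An estimate $z\exp(\ii\wt A/8)\in\cH$ is converted into $\wh A=\wt A+\wh b\one\one^\T$. Here $\wh b$ is the sample median of $Y_{ij}-\wt A_{ij}$ over label 4, clipped to $[-2,2]$. For this purpose the observations labeled 4 are clipped to $[-4,4]$ and rounded to multiples of $1/n$.

\subsection{The Idea of Refinement}\label{sec:refine}

Put $\tau=\sqrt{n/p}$, the spectral noise level of the full sample. A uniform subsample reveals singular values above order $\alpha^{-1/2}\tau$. It is better to spend bits on entire columns. Keeping an $\alpha$ fraction of the columns shrinks a squared singular value by $\alpha$, while the noise in the Gram matrix of these columns fluctuates by only $\sqrt\alpha\,\tau^2$. The threshold becomes $\alpha^{-1/4}\tau$. A second round extends what was learned to the other columns.

Let $S$ contain each column independently with probability $\eta=\alpha/8$, and let a subscript $S$ denote restriction to these columns. Algorithm \ref{alg} gives the details. Steps 2--4 are applied separately to the real and imaginary parts, and $C_1$ is a large constant.

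\begin{algorithm}[h]
\caption{Two-Round Median Matrix Completion}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Round 1.} Publish the pseudo data labeled 1 and 3 and the observations labeled 4. Publish the pseudo data labeled 2 in the columns $S$, and in a set of rows drawn in the same way.
\STATE Let $X=Z_2-H_0$. Let $\wh V$ consist of the eigenvectors of $X_S^\T X_S-(n/p_2)I$ with eigenvalue at least $2C_1\sqrt\alpha\,\tau^2$. Let $\wh U$ be an orthonormal basis of the range of $X_S\wh V$.
\STATE \emph{Round 2.} Each machine publishes its contribution to $X^\T\wh U$, rounded to multiples of $n^{-2}$. Let $P_{\rm r}$ project onto the range of the resulting matrix. Obtain $P_{\rm l}$ at the same time by exchanging rows and columns.
\STATE Set $\wh M=P_{\rm l}(Z_3-H_0)P_{\rm r}$.
\STATE Take an element of $\cH$ closest to $H_0+\wh M$ in spectral norm and convert it into $\wh A$.
\end{algorithmic}
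\end{algorithm}

Only communication is charged. We do not claim that the minimization over $\cH$ takes polynomial time.

\section{Theoretical Guarantee}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise product is $\circ$, and $\MI$ is mutual information in nats. Put
\[
t_n=\min\Big\{\log d,\ \frac{\log n}{\log d}\Big\},\qquad \kappa=\frac{2L}{\alpha}.
\]

{\bf (C1)} $r\log^5n\le d=n^{o(1)}$. In particular, $t_n\to\infty$.

{\bf (C2)} The noise variables are i.i.d.\ and independent of $\Omega$, with $\Prob(\epsilon\le0)=1/2$ and $\Prob(|\epsilon|\le1)\ge0.9$. Their density is at most $f_1$ everywhere and at least $f_0$ on $[-1,1]$, for fixed $0<f_0\le0.1$ and $f_1\ge1$.

{\bf (C3)} $\kappa^{C_0}\le t_n$ for a sufficiently large absolute constant $C_0$.

Condition (C1) includes the usual regime $N=rn\,\mathrm{polylog}(n)$ when $r=n^{o(1)}$. Condition (C2) allows Cauchy tails, and it always holds for $\mathcal N(0,1/4)$. Condition (C3) holds for any fixed $L$ and $\alpha$ once $n$ is large. Below, $c$ and $C$ denote positive constants depending at most on $f_0$ and $f_1$, and $n$ is sufficiently large.

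\begin{thm}[Upper bounds]\label{thm:up}
Suppose that Conditions (C1)--(C3) hold. Then $R(T,\alpha)\le C\rho\,rn/N$ with $\rho=L$ for $T\ge0$, with $\rho=\alpha^{-1}$ for $T\ge1$, with $\rho=\alpha^{-1/2}$ for $T\ge2$, and with $\rho=1$ for $T\ge3\log n$.
\end{thm}

\begin{thm}[Lower bounds and the plateau]\label{thm:low}
Suppose that Conditions (C1)--(C3) hold. Then
\[
R(T,\alpha)\ge c\,\min\{L,\alpha^{-1/2}\}\,\frac{rn}{N}\qquad\text{for all }T\le T_n:=t_n/\kappa^{C_0}.
\]
Moreover, $R(0,\alpha)\ge cL\,rn/N$, $R(1,\alpha)\ge c\min\{L,\alpha^{-1}\}\,rn/N$, and $R(T,\alpha)\ge c\,rn/N$ for every $T$. These bounds hold even if the noise is known to be $\mathcal N(0,1/4)$.
\end{thm}

The two theorems give \eqref{eq:main}. Since the hard instance has Gaussian noise, the plateau is also present in ordinary least squares MC, and heavy tails cost only a constant factor.

\subsection{Main Lemma and Proof Outline}\label{sec:outline}

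From now on, $C_*$ denotes a quantity in $[1,\kappa^{C}]$, and $\delta$ denotes a nonnegative quantity at most $\exp(-t_n/C_*)$. Both may change from line to line, and neither depends on $T$ or on the protocol. The constant $C_0$ is chosen last. Thus $C_*\delta$, $\sqrt\delta$ and $d^{-c}$ are all of type $\delta$.

Theorem \ref{thm:low} reduces to deterministic protocols for the rank-one model
\begin{equation}\label{eq:hard}
Y_{ij}=\beta u_iv_j+w_{ij},\qquad x=(u,v)\sim\mu:=\mathcal N(0,I_{2n}),\qquad \beta^2=\theta^2L/d.
\end{equation}
Here the $w_{ij}$ are standard normal and $\theta$ is a small absolute constant. For large $L$, the signal is visible in the pooled data but not in one block. The board can carry order $n$ nats about $x$ after a single round, for example by listing raw observations. If these nats were concentrated on a few linear functions of $x$, the power method would amplify them in a bounded number of rounds. We must show that they are not.

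View $\Omega$ as a bipartite graph on $2n$ vertices. Let $\cV_a$ be the $2m$ vertices of block $a$, and $I_a$ the corresponding coordinate projection. For a matrix $J$ supported on $\Omega$, let $J_a$ be its part in block $a$ and $J_{-a}=J-J_a$. Define
\[
\wt J=\begin{pmatrix}0&J\\J^\T&0\end{pmatrix},\qquad \Lambda_J=\diag\{(\wt J\circ\wt J)\one\},\qquad B(J)=I+\Lambda_J-\wt J,
\]
\[
q_J(x)=u^\T Jv-\tfrac12x^\T\Lambda_Jx+\tfrac12\|J\|_F^2=\sum_aq_{J_a}(x).
\]
The matrix $B(J)$ is a weighted Bethe Hessian.

Let the machines write one after another, so that there are $L^2T$ \emph{steps}. The data consistent with a board $\Pi$ form a product $\prod_a\cC_a$ of \emph{cells}. After each message, the writer makes a short extra announcement, specified in Appendix \ref{app:cells}, which usually makes its cell \emph{regular}. Let $\gamma$ be the standard Gaussian law on the data and $P_x$ their law given $x$. Set $J_a=\beta\,\E_\gamma(y\mid y\in\cC_a)$ if $\cC_a$ is regular, and $J_a=0$ otherwise. After step $s$, define
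\[
\Phi_a=\E\log\frac{P_x(\cC_a)}{\gamma(\cC_a)},\qquad \Gamma_a=\E\,q_{J_a}(x),\qquad \mathcal S_s=\sum_a(\Phi_a-\Gamma_a)_+,\qquad \cE_s=\sup_Q\E\,x^\T Qx.
\]
The supremum is over functions $Q$ of the board with $0\preceq Q\preceq I$ and $\tr Q\le\delta_0n$, where $\delta_0$ is a quantity of type $\delta$ fixed in Lemma \ref{lem:bethe}. Thus $\mathcal S_s$ measures the information that is not explained by correlations along observed edges, and $\cE_s$ measures how well $x$ has been located in a small subspace.

\begin{lem}\label{lem:main}
Suppose that Conditions (C1) and (C3) hold, $\alpha L^2\le1$, $T\le T_n$, and $\Omega$ is good in the sense of Lemma \ref{lem:pattern}. Then, for every step $s\ge1$,
\[
\mathcal S_s+\cE_s\le C_*(\mathcal S_{s-1}+\cE_{s-1})+\delta n.
\]
If $Q$ is a projection of rank at most $r$ that depends on $Y_a$ and the board after step $s\ge0$, then $\E|Qx|^2\le C_*(\mathcal S_s+\cE_s)+\delta n$.
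\end{lem}

The budget $\alpha N$ does not appear in the additive term, and this is what produces the plateau. The proof applies the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E F(x,\Pi)\le\MI(x;\Pi)+\E\log\int e^{F(x',\Pi)}\mu(dx')
\end{equation}
to functions $F$ for which the integral is an average of Gaussian integrals. Their precision matrices are close to Bethe Hessians. Since $\Omega$ has few short cycles, $\log\det B(J)$ is nearly $\|J\|_F^2$, and all terms of order $n$ cancel. This requires $B(J)$ to be positive definite outside a subspace of dimension $\delta n$. The condition $\alpha L^2\le1$ guarantees it, even if entire rows and columns are published.

\section{Conclusion}

For sparsely observed matrices, two rounds of communication achieve, up to a constant factor, all that any bounded number of rounds can achieve. A refinement that reaches the centralized rate for large $L$ must therefore exchange order $N$ bits or use a diverging number of rounds. We have not determined the risk for $T_n<T<3\log n$, and we conjecture that the plateau lasts for order $\log n$ rounds. The case $d=n^c$ and the case of rapidly growing $L/\alpha$ also remain open.

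\appendix
\section{Proofs}

\subsection{Good Patterns and Regular Cells}\label{app:cells}

We work in model \eqref{eq:hard} until Appendix \ref{app:low}. Let $D=d/L$, $N_a=|\Omega_a|$ and $g=\lfloor\log n/(4\log d)\rfloor$. Identify $y\in\R^{\Omega_a}$ with an $m\times m$ matrix. Let $\cG_a$ be the set of $y$ such that
\[
\beta\|y\|\le\tfrac1{18},\qquad \max_ey_e^2\le16\log n,\qquad \max_{i\in\cV_a}\Big|\sum_{e\ni i}(y_e^2-1)\Big|\le d^{0.9},\qquad \|y\circ y-p\one\one^\T\|\le d^{0.9}.
\]

\begin{lem}\label{lem:pattern}
With probability $1-o(1)$, the pattern $\Omega$ is \emph{good}, which means the following.
\begin{itemize}
\item[(i)] All degrees within blocks lie in $[D/2,2D]$.
\item[(ii)] Deleting a set $\cV^0$ of at most $\sqrt n$ vertices leaves no cycle of length at most $g$.
\item[(iii)] Given $\Omega$, we have $Y_a\in\cG_a$ for all $a$ with probability at least $1-n^{-1/2}$.
\end{itemize}
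\end{lem}

\begin{proof}
Part (i) is Chernoff's bound. The expected number of cycles of length at most $g$ is at most $2d^g\le2n^{1/4}$, which gives (ii).

The following hold jointly with probability $1-O(1/n)$. All $|u_i|,|v_j|,|w_{ij}|$ are at most $3\sqrt{\log n}$, and the parts of $u$ and $v$ in each block have squared norm at most $2m$. We have $\|w_a\|\le C\sqrt D$. This follows from Gaussian concentration and the bound $\E\|w_a\|\le C(\sqrt D+\sqrt{\log n})$ for patterns of degree at most $2D$ \citep{BvH}. By the matrix and scalar Bernstein inequalities, the matrices $\one_{\Omega_a}-p\one\one^\T$ and $w_a\circ w_a-\one_{\Omega_a}$ have spectral norms, row sums and column sums $O(\sqrt{D\log n})$.

On this event, the observed signal in block $a$ has norm at most $\beta(2D+C\sqrt D\log^{3/2}n)\le3\beta D$. Hence $\beta\|Y_a\|\le3\theta^2+C\theta\le1/18$. Also $|Y_e^2-w_e^2|\le C\beta\log^{3/2}n$, and these differences sum to at most $C\sqrt D\log^{3/2}n\le Cd^{0.8}$ in each row and column. So $Y_a\in\cG_a$, and (iii) follows from Markov's inequality.
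\end{proof}

Fix a good pattern. Every $y\in\cG_a$ then satisfies $|y|^2\le3N$.

\begin{lem}\label{lem:cells}
Every measurable $\mathcal R\subset\cG_a$ can be split into a leftover of measure at most $e^{-N}\gamma(\mathcal R)$ and at most $\exp(4N/\sqrt d)-2$ sets, called \emph{regular}, with the following property. If $y,y'$ are independent draws from $\gamma$ conditioned on a regular set, and $\bar y$ is their mean, then for every $C_*$,
\begin{equation}\label{eq:reg}
\E\exp\Big\{C_*\beta^2\sum_{i\in\cV_a}\Big|\sum_{e\ni i}(y-\bar y)_e(y'-\bar y)_e\Big|\Big\}\le e^{\delta n}.
\end{equation}
\end{lem}

\begin{proof}
Assume $\gamma(\mathcal R)>0$, and let $\mathcal R_h=\{y\in\mathcal R:\langle h,y\rangle\ge|h|^2\}$. This set is empty unless $|h|^2\le3N$. Choose $h$ so that $\gamma(\mathcal R_h)\exp(|h|^2/\sqrt d)$ is at least half of its supremum. Comparison with $h=0$ gives $\gamma(\mathcal R_h)\ge\frac12\gamma(\mathcal R)e^{-3N/\sqrt d}$. Declare $\mathcal R_h$ regular, remove it, and repeat on the remainder. After at most $\lceil2Ne^{3N/\sqrt d}\rceil$ repetitions the leftover is small enough.

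Let $\nu$ be $\gamma$ conditioned on $\mathcal R_h$. Let $z$ be a unit vector that is orthogonal to $h$ or equal to $h/|h|$. If $y\in\mathcal R_h$ and $\langle z,y-h\rangle\ge t\ge0$, then $y\in\mathcal R_{h+tz}$. Since $|h+tz|^2\ge|h|^2+t^2$, the choice of $h$ gives
\[
\nu\{\langle z,y-h\rangle\ge t\}\le2e^{-t^2/\sqrt d}.
\]
Also $\langle h,y-h\rangle\ge0$ on $\mathcal R_h$. So $y-h$ is sub-Gaussian in every direction, and centering gives $\E_\nu e^{\langle z,y-\bar y\rangle}\le\exp(C\sqrt d\,|z|^2)$ for all vectors $z$.

Call $\zeta$ the sum over $i$ in \eqref{eq:reg}. It is the maximum, over signs $\varsigma\in\{\pm1\}^{\cV_a}$, of $\langle z^\varsigma,y-\bar y\rangle$, where $z^\varsigma_{ij}=(\varsigma_i+\varsigma_j)(y'-\bar y)_{ij}$ and $|z^\varsigma|^2\le CN$. Conditioning on $y'$ gives $\E\exp(d^{-3/4}\zeta)\le2^{2n}e^{CN/d}\le e^{Cn}$. Since $C_*\beta^2d^{3/4}\le\delta$, Jensen's inequality yields \eqref{eq:reg}.
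\end{proof}

We can now specify the extra announcement. After its message, machine $a$ splits $\cC_a\cap\cG_a$ by Lemma \ref{lem:cells}. It announces the part that contains $Y_a$, or that $Y_a\notin\cG_a$. The original protocol ignores these announcements.

We claim that, after any given step $s\le C_*\log d$, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\text{the writer's cell is regular}\qquad\text{and}\qquad\|J\|_F^2\le4\theta^2\alpha Ln.
\end{equation}
There are at most $2^{\alpha N}e^{4sN/\sqrt d}\le e^{\alpha N}$ boards. Under $\gamma$, the probability that the writer's cell is a leftover, or that $\prod_a\gamma(\cC_a)<e^{-2\alpha N}$, is therefore at most $2e^{-\alpha N}$. The log-likelihood ratio $\mathcal L=\log(dP_x/d\gamma)$ has $\E|\mathcal L|\le C_*n$. So under \eqref{eq:hard} the same event has probability at most
\[
\Prob(\mathcal L>\alpha N/2)+2e^{-\alpha N/2}\le\delta.
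\]
Finally, $|\E_\gamma(y\mid\cC)|^2\le2\log\{1/\gamma(\cC)\}$ for every set $\cC$, by Jensen's inequality. Outside the event above we get $\|J\|_F^2\le4\beta^2\alpha N$. With Lemma \ref{lem:pattern}(iii), this proves \eqref{eq:good}.

\subsection{The Bethe Hessian}

Call a matrix $J$ supported on $\Omega$ \emph{$a$-admissible} if $\|J_{-a}\|_F^2\le n/L$ and every block $b$ satisfies two conditions. First, $\|J_b\|\le1/6$. Second, $J_b\circ J_b\le9\beta^2K_b$ entrywise, for some $K_b$ in the convex hull of $\{y\circ y:y\in\cG_b\}$. The matrix $K$ assembled from the $K_b$ has entries at most $16\log n$, row and column sums at most $3d$, and $\|K-p\one\one^\T\|\le Ld^{0.9}$. In particular, $\|\wt J\|$ and $\|\Lambda_J\|$ are at most $C_*$.

\begin{lem}\label{lem:bethe}
There is $\delta_0\ge r/n$, of type $\delta$, such that the following hold for every $a$-admissible $J$.
\begin{itemize}
\item[(i)] The negative part $\Delta\succeq0$ of $B(J)-\frac16I_a-\frac1{12L}I$ satisfies $\|\Delta\|\le C_*$ and $\tr\Delta\le\delta_0n$.
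\item[(ii)] Every symmetric $G\succeq\frac1{24L}I$ satisfies $\log\det G\ge\|J\|_F^2-24L\|G-B(J)\|_*-\delta n$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a test function.} Let $W=\wt J\circ\wt J$, and define vectors in $\R^{2n}$ by
\[
h=\min\{6W\one,\one\},\qquad f=\tfrac13(\one_{\cV_a}+L^{-1}\one+h).
\]
Then $1/(3L)\le f_i\le1$. No edge at a vertex outside $\cV_a$ lies in block $a$. Hence $\sum_ih_i\le2m+12\|J_{-a}\|_F^2\le14n/L$, and $\sum_if_i\le6n/L$. Comparing $K$ with $p\one\one^\T$ gives
\[
(Wf)_i\le9\beta^2(6pn/L+\xi_i)=54\theta^2+9\beta^2\xi_i,\qquad |\xi|^2\le2nL^2d^{1.8}.
\]
Take $54\theta^2\le1/12$. Then $(Wf)_i\le1/6$ outside a set $\cV^1$ of at most $C_*nd^{-0.2}$ vertices.

Set to zero all entries of $J$ on edges that meet $\cV^0\cup\cV^1$, keeping $f$ and $h$ unchanged. This changes $B(J)$ in nuclear norm, and $\|J\|_F^2$, by at most $\delta n$. For a Lipschitz function $\varphi$, the map $G\mapsto\tr\varphi(G)$ is Lipschitz in nuclear norm with the same constant. So it suffices to treat the new $J$. Its graph has no cycle of length at most $g$, and $Wf\le h/6$ at every vertex. Therefore
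\begin{equation}\label{eq:super}
\tfrac12f-Wf\ge\tfrac16(\one_{\cV_a}+L^{-1}\one).
\end{equation}

\emph{Step 2: positivity.} Let $t\in[0,1]$ and $B_t=B(tJ)$. Suppose that the support of $z\in\R^{2n}$ lies in a set that induces a tree. Root the tree. For a parent $i$ and a child $j$, use
\[
2t\wt J_{ij}z_iz_j\le t^2W_{ij}(1+f_j)z_i^2+\frac{z_j^2}{1+f_j}.
\]
Each vertex has at most one parent, so $z^\T B_tz\ge\sum_iz_i^2\{f_i/(1+f_i)-(Wf)_i\}$. By \eqref{eq:super}, the matrix $B_t'=B_t-\frac16I_a-\frac1{6L}I$ is positive semidefinite on such vectors.

Let $k=\lfloor g/2\rfloor-1$, so that every ball of radius $k$ induces a tree. Fix $C_*\ge\|B_t'\|$. The vector $(I-B_t'/C_*)^ke_i$ depends only on the restriction of $B_t'$ to the ball around $i$, so it has norm at most one. Thus $\tr(I-B_t'/C_*)^{2k}\le2n$. The number of eigenvalues of $B_t'$ below $-1/(12L)$ is then at most
\[
2n\{1+(12LC_*)^{-1}\}^{-2k}\le\delta n.
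\]
Taking $t=1$ proves (i). Also, $B_t$ has at most $\delta n$ eigenvalues below $1/(12L)$.

\emph{Step 3: an approximate inverse.} For $j\le k$, define a matrix $A_j$ as follows. If two vertices are at distance $j$, their entry is the product of $t\wt J$ along the unique path between them. All other entries are zero, and $A_0=I$. Since $Wf\le f/2$,
\[
\|A_j\|_F^2\le\one^\T W^j\one\le3L\,\one^\T W^jf\le18n\,2^{-j}.
\]
Adding an edge to a path either extends it or backtracks. Hence, for $1\le j<k$,
\[
t\wt JA_j=A_{j+1}+t^2\Lambda_JA_{j-1}-E_j,
\]
where $E_1=0$ and $|E_j|\le(\max W)|A_{j-1}|$ entrywise. Here $\max W\le C\beta^2\log n\le\delta$. With $\Sigma=\sum_{j<k}A_j$, we obtain
\[
B_t\Sigma=I+E,\qquad E=t^2\Lambda_JA_{k-1}-A_k+\sum_jE_j.
\]
It follows that $\|\Sigma\|_F\le C\sqrt n$ and $\|E\|_F\le\delta\sqrt n$.

\emph{Step 4: the determinant.} Let $\varphi$ be the logarithm on $[1/(24L),\infty)$, continued to the left by its tangent line. By Step 2, $\varphi'(B_t)B_t=I-E'$, where $E'$ has rank at most $\delta n$ and norm at most $C_*$. Multiplying by $\Sigma$ gives $\varphi'(B_t)-\Sigma=-E'\Sigma-\varphi'(B_t)E$, which has nuclear norm at most $\delta n$. The matrix $\Sigma$ has unit diagonal and equals $t\wt J$ on the edges. So, up to an error $\delta n$,
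\[
\frac{d}{dt}\tr\varphi(B_t)=\tr\{\Sigma(2t\Lambda_J-\wt J)\}=2t\|J\|_F^2.
\]
Integration gives $\tr\varphi(B(J))\ge\|J\|_F^2-\delta n$. Since $\varphi$ is $24L$-Lipschitz and $\log\det G=\tr\varphi(G)$, part (ii) follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

Let $a$ be the writer at step $s$, and let $\Pi$ be the board after this step. The quantities $J_b,\Phi_b,\Gamma_b$ with $b\ne a$ are unchanged by the step. Write $\Phi_{-a}$ and $\Gamma_{-a}$ for the sums over $b\ne a$. The probability of $\Pi$ given $x$ is $\prod_bP_x(\cC_b)$, and $\prod_b\gamma(\cC_b)$ is a probability distribution on boards. Therefore
\begin{equation}\label{eq:info}
\MI(x;\Pi)\le\Phi_a+\Phi_{-a}.
\end{equation}
Call the step \emph{successful} if $\cC_a$ is regular and $\|J_{-a}\|_F^2\le n/L$. By \eqref{eq:good} and $\alpha L^2\le1$, this has probability at least $1-\delta$.

If $\|J_{-a}\|_F^2\le n/L$, then $J_{-a}$ is $a$-admissible by convexity, and we take $\Delta$ from Lemma \ref{lem:bethe}(i) applied to $J_{-a}$. Otherwise set $\Delta=0$. Then $\Delta$ is a function of the previous board, so $\E\,x^\T\Delta x\le C_*\cE_{s-1}$. On a successful step,
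\begin{equation}\label{eq:pos}
B(J_{-a})+\Delta\succeq\tfrac16I_a+\tfrac1{12L}I.
\end{equation}

\emph{Step 1: unexplained information.} Let $\nu$ be $\gamma$ conditioned on $\cC_a$, and let $\psi(x)=\log\E_\nu\exp(\beta u^\T yv)$. Then $\E\psi(x)=\Phi_a+\beta^2N_a/2$. Let $\Lambda^0$ be $\beta^2$ times the diagonal matrix of degrees in $\Omega_a$, so that $\tr\Lambda^0=2\beta^2N_a$. Define
\[
F=2\psi(x)-x^\T\Lambda^0x+\beta^2N_a-q_{J_a}(x)+q_{J_{-a}}(x)-\tfrac12x^\T\Delta x.
\]
Its expectation is $2\Phi_a-\Gamma_a+\Gamma_{-a}-\frac12\E\,x^\T\Delta x$.

Failure contributes little to this expectation. Given $(x,\Pi)$, the law of $Y_a$ has density $\exp\{\beta u^\T yv-\psi(x)\}$ with respect to $\nu$. Relative entropy is nonnegative, so $\psi(x)\le\E(\beta u^\T Y_av\mid x,\Pi)$. Hence $F$ is bounded above by a variable of $L^2$ norm at most $C_*n$, and $\E(F;\text{failure})\le\delta n$.

On a successful step, write $e^{2\psi}$ as an average over independent $y,y'\sim\nu$ and integrate over $x$. With $J'=\beta(y+y'-\bar y)$, this gives
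\begin{equation}\label{eq:gauss}
\int e^F d\mu=\E_{y,y'}(\det G)^{-1/2}\exp\big\{\beta^2N_a-\tfrac12\|J_a\|_F^2+\tfrac12\|J_{-a}\|_F^2\big\},
\end{equation}
where $G=B(J_{-a})+\Delta+2\Lambda^0-\Lambda_{J_a}-\wt{J'}$. The definition of $\cG_a$ gives $\Lambda_{J_a}\preceq2\Lambda^0$ and $\wt{J'}\preceq I_a/6$. So $G\succeq I/(12L)$ by \eqref{eq:pos}.

The matrix $J_{-a}+J'$ is $a$-admissible, because $(y+y'-\bar y)^2\le3(y^2+y'^2+\E_\nu y^2)$ entrywise. Moreover $G=B(J_{-a}+J')+\Delta+\Theta$, where $\Theta=2\Lambda^0-\Lambda_{J_a}-\Lambda_{J'}$ is diagonal, with
\[
\Theta_{ii}=\beta^2\sum_{e\in\Omega_a,\,e\ni i}\big\{(1-y_e^2)+(1-y_e'^2)-2(y-\bar y)_e(y'-\bar y)_e\big\}.
\]
By Lemma \ref{lem:bethe}(ii), the logarithm of the quantity averaged in \eqref{eq:gauss} is at most
\[
\beta^2N_a-\tfrac12\|J_a\|_F^2-\tfrac12\|J'\|_F^2+12L\|\Theta\|_*+\delta n=\tfrac14\tr\Theta+12L\|\Theta\|_*+\delta n.
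\]
The first two terms in $\Theta_{ii}$ contribute at most $4m\beta^2d^{0.9}\le\delta n$ to $\|\Theta\|_*$, and the third is controlled by \eqref{eq:reg}. Thus $\int e^Fd\mu\le e^{\delta n}$. Apply \eqref{eq:dv} to $F$ times the indicator of success, and use \eqref{eq:info}. After rearranging,
\begin{equation}\label{eq:step}
\Phi_a-\Gamma_a\le\Phi_{-a}-\Gamma_{-a}+\tfrac12\E\,x^\T\Delta x+\delta n.
\end{equation}
Hence $\mathcal S_s\le2\mathcal S_{s-1}+C_*\cE_{s-1}+\delta n$.

\emph{Step 2: small subspaces.} Let $Q$ be as in the definition of $\cE_s$, and put
\begin{equation}\label{eq:F2}
F=q_J(x)-\tfrac12x^\T\Delta x+\frac{x^\T Qx}{48L}.
\end{equation}
On a successful step, $\int e^Fd\mu=(\det G)^{-1/2}\exp(\|J\|_F^2/2)$ with $G=B(J)+\Delta-Q/(24L)$. By \eqref{eq:pos}, $G\succeq I/(24L)$. Lemma \ref{lem:bethe}(ii) bounds the integral by $e^{\delta n}$. Failure again contributes at most $\delta n$, since $|F|\le C_*(|x|^2+n)$. By \eqref{eq:dv} and \eqref{eq:info},
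\[
\cE_s\le48L\,\mathcal S_s+C_*\cE_{s-1}+\delta n.
\]
This proves the recursion.

\emph{Step 3: local data.} Now let $a$ be any machine and let $Q$ depend on $(\Pi,Y_a)$. As in \eqref{eq:info}, $\MI(x;\Pi,Y_a)\le\Phi_{-a}+\beta^2N_a/2$. A direct computation of Gaussian moments gives
\begin{equation}\label{eq:full}
\E\,q_{\beta Y_a}(x)=\tfrac12\beta^2N_a-\tfrac52\beta^4N_a\ge\tfrac12\beta^2N_a-\delta n,
\end{equation}
and $q_{\beta Y_a}(x)$ has $L^2$ norm $O(n)$. Repeat Step 2 with $J_a$ replaced by $\beta Y_a$, and with $\Delta$ computed from the current board. Success now means $Y_a\in\cG_a$ and $\|J_{-a}\|_F^2\le n/L$. This yields $\E|Qx|^2\le48L\,\mathcal S_s+C_*\cE_s+\delta n$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

Consider three cases: (a) $\alpha L^2\le1$ and $T\le T_n$; (b) $T=0$; (c) $T=1$ and $\alpha L\le1$. For each $a$, let $Q_a\preceq I_a$ be a projection of rank at most $r$ that depends on $Y_a$ and the final board. We first show that in model \eqref{eq:hard}, in each case,
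\begin{equation}\label{eq:goal}
\sum_a\E|Q_ax|^2\le Ln/100.
\end{equation}

In case (a), $\mathcal S_0=0$ and $\cE_0\le\delta_0n$. Lemma \ref{lem:main} bounds the sum by $C_*^{L^2T+1}\delta n$, which is $o(n)$ if $C_0$ is large enough. Case (b) needs only Step 3 above with the empty board.

In case (c), each cell depends only on its own machine's data. Apply \eqref{eq:step} to the board on which only machine $a$ has written. There $J_{-a}=0$ and $\Delta=0$, so no restriction on $\alpha$ is needed, and $\Phi_a\le\Gamma_a+\delta n$. Since $\|J_a\|\le1/6$,
\[
\det(I+2\Lambda_{J_a}-2\wt J_a)\ge\det(I-2\wt J_a)\ge\exp(-5\|J_a\|_F^2).
\]
So \eqref{eq:dv} with $F=2q_{J_a}$ gives $2\Gamma_a\le\Phi_a+4\E\|J_a\|_F^2$. Hence $\Phi_a\le4\E\|J_a\|_F^2+\delta n$. For the full board, \eqref{eq:good} and \eqref{eq:info} now give $\MI(x;\Pi)\le16\theta^2n+\delta n$.

Let $x_a$ be the part of $x$ on $\cV_a$. Given $x_a$, the data $Y_a$ are independent of the other machines' messages, so $\MI(x_a;\Pi,Y_a)\le\MI(x_a;\Pi)+\beta^2N_a/2$. Apply \eqref{eq:dv} to $x_a$ and $(\Pi,Y_a)$, with $F=q_{\beta Y_a}(x)+|Q_ax|^2/4$ on the event $Y_a\in\cG_a$. The precision matrix is $B(\beta Y_a)-Q_a/2\succeq I/3$. By Lemma \ref{lem:bethe}(ii) and \eqref{eq:full},
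\[
\E|Q_ax|^2\le4\,\MI(x_a;\Pi)+\delta n.
\]
The blocks split into $L$ cyclic diagonals, and on each of them the $x_a$ are independent. Thus $\sum_a\MI(x_a;\Pi)\le L\,\MI(x;\Pi)$, and \eqref{eq:goal} follows for small $\theta$.

We pass to rank $r$. Let $A_\star=\beta UV^\T/2$, where $U,V\in\R^{n\times r}$ are standard Gaussian, and let the noise be $\mathcal N(0,1/4)$. With probability $1-o(1)$, all entries of $A_\star$ are at most $C\beta(\sqrt{r\log n}+\log n)\le1$ in absolute value. Let $Q_a$ project onto the column space of a best rank-$r$ approximation of the output $\wh A_a$. Write $A_{\star,a}=\beta U_aV_a^\T/2$. Then
\begin{equation}\label{eq:err}
4\|\wh A_a-A_{\star,a}\|_F^2\ge\|(I-Q_a)A_{\star,a}\|_F^2\ge\tfrac14\beta^2\sigma_r(V_a)^2\big(\|U_a\|_F^2-\|Q_aU_a\|_F^2\big).
\end{equation}

Condition on a good $\Omega$, on the protocol's randomness, and on all columns of $(U,V)$ except one pair. After doubling the data and subtracting the known components, we have a deterministic protocol for model \eqref{eq:hard}. Summing \eqref{eq:goal} over the $r$ pairs and using Markov's inequality, we get $\sum_a\|Q_aU_a\|_F^2\le Lnr/10$ with probability at least $0.9$. With probability $1-o(1)$, all $\sigma_r(V_a)^2\ge m/2$ and $\sum_a\|U_a\|_F^2\ge0.9Lnr$. So, by \eqref{eq:err}, with probability at least $1/2$ we have $A_\star\in\mathcal A(r)$ and
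\[
n^{-2}\|\wh A-A_\star\|_F^2\ge\frac{\beta^2r}{40}=\frac{\theta^2L}{40}\cdot\frac{rn}{N}.
\]
Thus $R(T,\alpha)\ge cL\,rn/N$ in cases (a)--(c).

Finally, for any power of two $L'\le L$, an $L'\times L'$ grid can simulate the $L\times L$ grid with the same rounds and bits. Take the largest $L'\le\min\{L,\alpha^{-1/2}\}$ for the plateau, and the largest $L'\le\min\{L,\alpha^{-1}\}$ for $T=1$. For $L'=1$ no communication is needed, so case (b) gives the bound for arbitrary $T$. \qed

\subsection{Proof of Theorem \ref{thm:up}}

All outputs have entries in $[-3,3]$, and $n^{-c}=o(rn/N)$. We may therefore discard events of probability $O(n^{-c})$, and we do so throughout. If the next round would exceed the budget, the protocol stops and outputs zero.

\emph{Step 1: from $\cH$ to the median matrix.} Let $H=z\exp(\ii A/8)$ and $H'=z'\exp(\ii A'/8)$ be in $\cH$. Put $O=(\log z-\log z')\one\one^\T+\ii(A-A')/8$, which has rank at most $2r+1$. Then $H-H'=O\circ W$, where $W=\int_0^1\exp\{t\log H+(1-t)\log H'\}dt$ entrywise. The integrand has modulus in $[2/3,4/3]$ and argument at most $\arcsin(1/3)+1/8$ in absolute value. So $|W_{ij}|\le4/3$ and $\operatorname{Re}W_{ij}\ge1/2$. Hence
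\[
\tfrac12\|O\|_F^2\le|\langle H-H',O\rangle|\le\sqrt{2r+1}\,\|H-H'\|\,\|O\|_F,
\]
and therefore
\begin{equation}\label{eq:class}
\|H-H'\|_F+\min_b\|A-A'-b\one\one^\T\|_F\le C\sqrt r\,\|H-H'\|.
\end{equation}

Let $\wh H=z\exp(\ii\wt A/8)$ be computed from labels 1--3, and condition on these data. Write $A_\star-\wt A=b\one\one^\T+E$ with the minimizing $b\in[-2,2]$. Label 4 has $n_0\ge n/2$ entries. Let $\bar e$ be the average of $|E_{ij}|$ over them, so that $\E\bar e^2\le C\|E\|_F^2/n^2$. For $2f_1\bar e/f_0\le t\le1$, the average of $\Prob(E_{ij}+\epsilon\le t)$ over label 4 is at least $1/2+f_0t/2$. The same holds for $\Prob(E_{ij}+\epsilon\ge-t)$. Given the positions, Hoeffding's inequality yields $\Prob(|\wh b-b|>t+1/n)\le2\exp(-n_0f_0^2t^2/2)$. So $\E(\wh b-b)^2\le C(\|E\|_F^2/n^2+1/n)$. By \eqref{eq:class},
\begin{equation}\label{eq:convert}
\|\wh H-H_\star\|\le C\sqrt\rho\,\tau\ \text{ with }\rho\ge1\quad\text{implies a risk of at most }C\rho\,rn/N.
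\end{equation}

\emph{Step 2: the noise matrices.} Let $\Xi_j$ be the real or imaginary part of $Z_j-H_\star$, and condition on the data with smaller labels. These occupy at most $2d$ positions in each row and column. Thus $\Xi_j$ is the sum of a bias of norm $O(d)\le\delta\tau$ and a matrix with independent centered entries. These entries are $O(1/p_j)$. They vanish at the occupied positions and have variance $\{1+O(p)\}/p_j$ elsewhere.

We use the spectrum universality theorem of \citet{BrvH}. Let $X=X_0+\sum_lX_l$ be a symmetric matrix of order $n'$, where $X_0$ is fixed and the $X_l$ are independent and centered, with $\|X_l\|\le K$. Put $\sigma^2=\|\sum_l\E X_l^2\|$ and $\sigma_*^2=\sup_{|z|=|z'|=1}\operatorname{Var}(z^\T Xz')$. With probability at least $1-n'e^{-t}$, the spectra of $X$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
\[
C(\sigma_*t^{1/2}+K^{1/3}\sigma^{2/3}t^{2/3}+Kt).
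\]

Apply this with $t=3\log n$ to $\bigl(\begin{smallmatrix}0&\Xi'\\\Xi'^\T&\tau I\end{smallmatrix}\bigr)$, where $\Xi'$ consists of $n_1\ge\eta n/2$ fixed columns of $\Xi_j$. The distance is at most $\delta\tau$ whenever $d\ge\log^{4.5}n$. The positive eigenvalues are $\{\tau+(\tau^2+4s^2)^{1/2}\}/2$, where $s$ runs over the singular values of $\Xi'$. The Gaussian version of $\Xi'$ is within $\delta\tau$ in norm of a matrix with i.i.d.\ $\mathcal N(0,1/p_j)$ entries. By the classical bounds for such matrices, every singular value of $\Xi'$ satisfies
\begin{equation}\label{eq:sv}
\big|s-\sqrt{n/p_j}\big|\le2\sqrt{n_1/p_j}+\delta\tau.
\end{equation}

\emph{Step 3: one round and no rounds.} By \eqref{eq:sv}, $\|H_0-H_\star\|\le2\|Z_1-H_\star\|\le C\tau/\sqrt\alpha$. Round 1 of Algorithm \ref{alg} uses at most $\alpha N/2$ bits. So \eqref{eq:convert} gives the bound with $\rho=\alpha^{-1}$. For $T=0$, each machine applies this estimator, with $\alpha=1$, to its own $m\times m$ block. Since $pm\ge\log^{4.5}n$, the same proof gives a risk of at most $Cr/(pm)=CL\,rn/N$.

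\emph{Step 4: two rounds.} Let $M$ be the real or imaginary part of $H_\star-H_0$, and write $X=M+\Xi$ with $\Xi=\Xi_2$. The entries of $M$ are bounded, $\|M\|\le C\tau/\sqrt\alpha$, and $\|M\|_F\le C\tau\sqrt{r/\alpha}$ by \eqref{eq:class}. Since $S$ is independent of $M$, we have $\E\|M_SM_S^\T-\eta MM^\T\|_F^2\le Cn^3$, whereas $\tau^4=n^{4-o(1)}$. Together with \eqref{eq:sv}, this gives
\[
\|M_SM_S^\T-\eta MM^\T\|\le\delta\tau^2,\qquad \|M_S\|+\|\Xi\|\le C\tau,\qquad \|\Xi_S^\T\Xi_S-(n/p_2)I\|\le C\sqrt\alpha\,\tau^2.
\]

Next condition on $S$, and let $M'$ be $M$ or $M_S$. Let $b_j=M'^\T\xi_j$, where $\xi_j$ is the centered $j$-th column of $\Xi$. Then $\|\sum_{j\in S}\E b_jb_j^\T\|\le C\alpha\tau^2\|M'\|^2$. Also $|b_j|\le C\sqrt n\sum_i|\xi_{ij}|$, so $\E|b_j|^4\le Cn^6$. The centered sum $\sum_{j\in S}(b_jb_j^\T-\E b_jb_j^\T)$ therefore has mean squared Frobenius norm $O(n^7)$, whereas $\tau^8=n^{8-o(1)}$. It follows that
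\[
\|\Xi_S^\T M\|\le C\tau^2,\qquad \|\Xi_S^\T M_S\|\le C\sqrt\alpha\,\tau^2.
\]
Thus, for a suitable $C_1$, the matrix $X_S^\T X_S-(n/p_2)I$ is within $C_1\sqrt\alpha\,\tau^2$ of $M_S^\T M_S$. Consequently $\wh V$ has at most $C_*r$ columns, and $\|M_S(I-\wh V\wh V^\T)\|^2\le3C_1\sqrt\alpha\,\tau^2$. Round 2 costs at most $C_*nr\log n\le\alpha N/2$ bits.

Suppose that a unit vector $z$ has $\sigma:=|Mz|\ge C_2\alpha^{-1/4}\tau$, with $C_2$ large. Put $z'=Mz/\sigma$. Then $|M^\T z'|\ge\sigma$, so $|M_S^\T z'|^2\ge\eta\sigma^2/2$. Also $|\Xi_S^\T z'|\le C\tau^2/\sigma\le C\alpha^{1/4}\tau$. Therefore
\[
C\tau\,|\wh U^\T z'|\ge|(X_S\wh V)^\T z'|\ge|M_S^\T z'|-C\alpha^{1/4}\tau\ge c\sqrt\alpha\,\sigma.
\]
This gives $|\wh U^\T Xz|\ge c\sqrt\alpha\,\sigma^2/\tau-C\tau\ge\tau$. On the other hand, $P_{\rm r}z=0$ forces $|\wh U^\T Xz|\le1$, since only rounding errors remain. Hence $\|M(I-P_{\rm r})\|\le C_2\alpha^{-1/4}\tau$, and likewise for $\|(I-P_{\rm l})M\|$.

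The projections depend only on labels 1 and 2 and on the sampled rows and columns. The centered part of $P_{\rm l}\Xi_3P_{\rm r}$ thus has mean squared Frobenius norm at most $C_*r^2/p=n^{-1+o(1)}\tau^2$. So $\|\wh M-M\|\le C\alpha^{-1/4}\tau$. Projection onto $\cH$ at most doubles the error, and \eqref{eq:convert} applies with $\rho=\alpha^{-1/2}$.

\emph{Step 5: logarithmically many rounds.} After Round 1, round $X$ to multiples of $1/n$ and run the block power method of \citet{HMT}. Let $q=\lceil\log n\rceil$ and $k=\lceil r/\alpha\rceil+q$. Then $\sigma_{k+1}(X)\le C\tau+\|M\|_F/\sqrt k\le C\tau$. Let $V_k$ hold the top $k$ right singular vectors of $X$, and let $\Upsilon$ be a public $n\times Ck$ matrix of random signs. Then $\|\Upsilon\|\le n$, and $\sigma_k(V_k^\T\Upsilon)\ge1$ except with probability $2e^{-k}$ \citep[Theorem 5.39]{Ver}.

Put $X'=(XX^\T)^qX$, and let $P$ project onto the range of $X'\Upsilon$. Multiplying $(I-P)X'$ on the right by $I-\Upsilon(V_k^\T\Upsilon)^\dagger V_k^\T$ does not change it, and the range of this factor is orthogonal to $V_k$. With Jensen's inequality for the first step,
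\[
\|(I-P)X\|^{2q+1}\le\|(I-P)X'\|\le(1+n)\,\sigma_{k+1}(X)^{2q+1}.
\]
So $\wh M=PX$ satisfies $\|\wh M-M\|\le C\tau$. It is determined by $X'\Upsilon$ and $X^\T X'\Upsilon$, which take $2q+2$ rounds to compute. In exact arithmetic each published number has $O(\log^2n)$ bits, so the cost is at most $C_*nr\log^4n\le\alpha N/2$. The total number of rounds is at most $3\log n$, and \eqref{eq:convert} applies with $\rho=1$. \qed

\end{document}
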